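# Client Drift Is Necessary for Optimal Non-IID Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods for heterogeneous data are usually designed to keep local models close to the server model. When $S$ of $N$ clients are sampled per round and gradients are noisy, this approach leads to SCAFFOLD-M, whose rate carries a participation factor $N^{2/3}/S$. Noiseless finite sums allow $\sqrt N/S$. This paper shows that the gap is the price of suppressing client drift.

We treat drift as a budget and determine its trade-off with communication, up to logarithmic factors, whenever noise affects the complexity. The lower bound covers all randomized algorithms, with unlimited memory and message size. It shows that $N^{2/3}/S$ cannot be improved by any method whose drift is small enough to be treated as an error term. A matching algorithm uses drift deliberately and lowers the factor to $\sqrt N/S$, up to logarithms. Consequently, local updates can be polynomially faster than every single-point minibatch method, with no similarity assumption on the clients.

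## 1 Introduction

Federated learning (FL) trains one model on data held by many clients. Communication is expensive, few clients are available at a time, and their data distributions may differ arbitrarily.

FedAvg (McMahan et al., 2017) lets each client take several steps between communications. The resulting displacement of the local models is called *client drift*. SCAFFOLD (Karimireddy et al., 2020a) reduces it with control variables. Cheng et al. (2024) add momentum and prove that the resulting method, SCAFFOLD-M, reaches $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in

$$
R\lesssim\frac{L\Delta}{\epsilon^2}\Big(1+\frac{s^2+A}{S}\Big),\qquad s:=\frac{\sigma}{\sqrt K\,\epsilon},\tag{1}
$$

rounds, with $A=N^{2/3}$. Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, and $K$ the number of local steps.

Such analyses count drift as a source of error and keep it at $O(\epsilon/L)$. Their guarantees survive when the local learning rate tends to zero, so they show no gain from moving the local model. They also leave open whether $N^{2/3}$ is a real barrier. These two issues turn out to be the same.

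### 1.1 Main results and contributions

Suppose that the root-mean-square drift may be as large as $D\epsilon/L$. We show that the complexity is governed by

$$
B_D(N):=\min\Big\{\sqrt{Ns},\ s\,(N/D^2)^{1/3}\Big\},\qquad B_0(N):=\sqrt{Ns}.\tag{2}
$$

First, on the algorithmic side:

- For every $D$, a new method, SCAFFOLD-D, attains (1) with $A=B_D(N)+\tilde O(\sqrt N)$, apart from the cost of a constant number of passes over the clients (Theorem 1).

Second, on the side of lower bounds:

- The term $B_D(N)$ is necessary, up to a logarithm, whenever it exceeds a constant multiple of $\sqrt N$ (Theorem 2).
- For $D=O(1)$, the factor $N^{2/3}/S$ of SCAFFOLD-M is optimal up to a constant. Any polynomial improvement requires polynomially more drift (Corollary 3).
- Methods that spend all $K$ samples of a client at one point can be slower than methods with local updates by a factor $\tilde\Omega(N^{1/8})$ (Corollary 4).

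**Table 1.** The value of $A$ in (1) under unbounded heterogeneity. Logarithms and initialization are omitted.

| Result | Drift budget | $A$ |
|---|---|---|
| SCAFFOLD (Karimireddy et al., 2020a) | – | $N^{2/3}S^{1/3}$ |
| SCAFFOLD-M (Cheng et al., 2024) | $O(1)$ | $N^{2/3}$ |
| **SCAFFOLD-D** (Thm. 1) | $D$ | $\sqrt N+B_D(N)$ |
| **Lower bound** (Thm. 2, for $B_D(N)\ge C\sqrt N$) | $D$ | $B_D(N)$ |
| **Best noise-independent value** (Cor. 3) | $1\le D\le N^{1/8}/\log N$ | $(N/D^2)^{2/3}$ |

### 1.2 Related work

**FL with partial participation.** SCAFFOLD, MIFA (Gu et al., 2021) and FedVARP (Jhunjhunwala et al., 2022) store gradients in the manner of SAGA (Defazio et al., 2014), whose nonconvex rate contains $N^{2/3}$ (Reddi et al., 2016). Recursive estimators reach $\sqrt N$ for noiseless finite sums (Nguyen et al., 2017; Fang et al., 2018; Zhou et al., 2018). Their stochastic federated versions evaluate the same sample at two points and assume that every sample loss is smooth (Karimireddy et al., 2020b; Patel et al., 2022; SCAFFOLD-M-VR of Cheng et al., 2024). We use neither of these abilities.

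**Benefits of local updates.** Local updates help when client Hessians are similar (Karimireddy et al., 2020a; Patel et al., 2022; Tovmasyan et al., 2026). For strongly convex problems, they can replace Nesterov acceleration (Mishchenko et al., 2022). We know of no earlier lower bound in terms of a drift budget.

**Lower bounds.** The term $s^2$ in (1) is necessary by Arjevani et al. (2023). Patel et al. (2022) prove that $L\Delta/\epsilon^2$ rounds are necessary for distributed zero-respecting methods. Peng et al. (2026) prove that individually smooth finite sums require $\Omega(N+\sqrt NL\Delta/\epsilon^2)$ gradient queries, which accounts for $\sqrt N$ when $K$ is bounded.

Our construction builds on the randomly rotated chains of Carmon et al. (2020) and Arjevani et al. (2023). Like Peng et al., we hide a weak common signal behind larger client-specific terms. We also use adaptive Gaussian conditioning (Bayati and Montanari, 2011) and a second-moment change of measure, as in Simchowitz et al. (2018).

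## 2 Problem setup

We seek a stationary point of $f=\frac1N\sum_{i=1}^Nf_i$, starting from $x^0$.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2 (Stochastic gradients).** A query to client $i$ at $x$ uses a fresh independent sample. It returns a vector with mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

**Algorithms.** Each client first makes $K$ queries at $x^0$, which can initialize its control variable. In each of $R\ge1$ rounds, a uniformly random set $\mathcal S_r$ of $S$ clients is then drawn, independently of the past. Each $i\in\mathcal S_r$ makes a *visit*, consisting of $K$ queries $x_i^{r,0},\dots,x_i^{r,K-1}$.

A query may be any measurable function of a random seed, the sampled identities, all answers from earlier rounds, and the earlier answers of the same visit. The output $\hat x$ may depend on everything observed.

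**Drift.** We use the quantity that appears in the analyses of SCAFFOLD and SCAFFOLD-M:

$$
U=\frac1{RSK}\,\mathbb E\sum_{r}\sum_{i\in\mathcal S_r}\sum_{k}\|x_i^{r,k}-x_i^{r,0}\|^2 .
$$

Let $R_D$ be the least $R$ for which some algorithm satisfies

$$
\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2\qquad\text{and}\qquad L^2U\le D^2\epsilon^2
$$

on every instance obeying Assumptions 1 and 2, in every dimension. Write $V_D=N+SR_D$ for the total number of visits.

The case $D=0$ consists of the *single-point minibatch methods* and includes all algorithms with $K=1$. The symbols $c$, $C$ and $\lesssim$ refer to universal constants, and a tilde hides powers of $\log N$.

## 3 Accelerating SCAFFOLD with client drift

### 3.1 SCAFFOLD with a drift budget

**Reports.** A *one-point report* at $x$ is the average of $K$ stochastic gradients at $x$. For a *two-point report* at $(x,x')$, the client averages $\lceil K/2\rceil$ gradients at $x$, moves to $x'$, averages $\lfloor K/2\rfloor$ more, and returns the first average minus the second. Only two-point reports create drift.

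A *sample of size $n$* uses $\lceil n/S\rceil$ rounds and keeps a uniformly random part of the last cohort. A *subset of density $p$* contains each client independently with probability $p$. Lemma 5 shows how to collect one. Clients that are not needed query the current model and are ignored.

**Parameters.** Let $\bar s$ be the least power of two with $\bar s\ge\max\{1,s\}$. For a large universal constant $\kappa$, put

$$
J=\log_2(2N),\quad b_0=\bar s^2+\sqrt N J^{3/2}+B_D(N),\quad b=\kappa b_0,\quad T=2\lceil100L\Delta/\epsilon^2\rceil .
$$

If $b\bar s>N$, set $M=\ell=1$. Otherwise, let $M$ and $\ell$ be the largest powers of two with

$$
M\le N/b,\qquad \ell\le\min\big\{\bar s,\ \max\{1,b_0D^2/\bar s^2\}\big\}.\tag{3}
$$

Let $\nu(t)$ be the largest power of two dividing $t\ge1$. A step $t<T$ with $\ell\le\nu(t)<M$ has *scale* $\lambda=\max\{\bar s,2\nu(t)\}$ and *parent* $t^-=\lambda\lfloor t/\lambda\rfloor$. Steps with the same scale and parent form a *family*. Define

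$$
(\ell_\lambda,b_\lambda)=\begin{cases}(\ell,\ b),&\lambda=\bar s,\\(\lambda/2,\ b/J),&\lambda>\bar s,\end{cases}
\qquad p_\lambda=\frac{b_\lambda\ell_\lambda}N,\qquad p_{\lambda,k}=\frac{b_\lambda\lambda}{2^kN}\quad(k\ge1).
$$

All densities used below are at most $1/2$.

**Algorithm 1 (SCAFFOLD-D).** Let $c_i$ be the initial report of client $i$. For $t=0,\dots,T-1$:

1. Compute $g^t$ by the first rule that applies.
   - **Refresh**, if $M\mid t$. Collect one-point reports $y_i$ at $x^t$ from a sample of size $\lceil bM\rceil$. Set $g^t=\frac1N\sum_ic_i+\operatorname{mean}(y_i-c_i)$. Then replace each sampled client's $c_i$ by its latest report.
   - **Drift**, if $\nu=\nu(t)<\ell$. Put $t^-=t-\nu$. Collect two-point reports at $(x^t,x^{t^-})$ from a sample of size $n_\nu=\lceil\kappa\bar s^2\min\{\nu,\ell/\nu\}^{1/2}\rceil$. Let $g^t$ be $g^{t^-}$ plus their mean.
   - **Match**, otherwise. Collect one-point reports $y_i$ at $x^t$ from a subset $\mathcal A_t$ of density $p_\lambda$. Let $k_i$ be one plus the number of earlier steps $t'$ of this family with $i\in\mathcal A_{t'}$. Using the family's tables from item 2, set
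   $$
   g^t=g^{t^-}+\frac1N\sum_{i\in\mathcal A_t}\frac{\mathbf 1\{i\in\mathcal T_{k_i}\}}{p_\lambda\,p_{\lambda,k_i}}\,(y_i-y'_{i,k_i}).\tag{4}
   $$
2. For each family with parent $t$, build as many independent tables as it has steps. Table $k$ is a subset $\mathcal T_k$ of density $p_{\lambda,k}$ with one-point reports $y'_{i,k}$ at $x^t$.
3. Set $x^{t+1}=x^t-\frac{\epsilon}{10L}\,g^t/\|g^t\|$, with no move if $g^t=0$.

Output $x^{\hat t}$, where $\hat t$ is uniform among the $T/2$ steps with the smallest $\|g^t\|$. If the allotted rounds run out first, output $x^0$.

**Convergence property.**

**Theorem 1.** *Let $\epsilon^2\le L\Delta$, and suppose that $K\ge2$ or $D=0$. Under Assumptions 1 and 2, SCAFFOLD-D gives*

$$
V_D\lesssim N+\frac{L\Delta}{\epsilon^2}\Big(S+\sqrt N\log^{3/2}(2N)+s^2+B_D(N)\Big).
$$

The proof is in Appendix B.

### 3.2 Discussion

**Comparison with SCAFFOLD-M.** Since $\sqrt{Ns}\le N^{2/3}+s^2$, the coefficient of $L\Delta/\epsilon^2$ is never of larger order than that of SCAFFOLD-M. It is polynomially smaller whenever $S$ and $s^2$ are polynomially below $N^{2/3}$.

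**Intuition.** The server tracks changes in $\nabla f$ by comparing two gradients of the same client. It can wait until a client happens to be sampled twice, which is the Match rule. It can also ask a client to move, which is the Drift rule. Chance repeats are common over long intervals and rare over short ones, so drift is spent only on intervals shorter than $\ell$.

The nesting follows Zhou et al. (2018), and matching is classical in repeated surveys (Patterson, 1950). Rule (4) reads every table entry at most once. This keeps it unbiased although the iterates depend on the tables.

## 4 Limits of methods with small drift

### 4.1 A lower bound for every drift budget

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Suppose that $\epsilon^2\le cL\Delta$ and $B_D(N)\ge C\sqrt N$, and put $\Lambda=\log(e+N/s^3)$. Then, for all $S$ and $K$,*

$$
V_D\ \ge\ c\,\frac{L\Delta}{\epsilon^2}\Big(s^2+B_D(N/\Lambda)\Big).
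$$

The proof is in Appendix C.

**Comparison with Theorem 1.** We have $B_D(N/\Lambda)\ge B_D(N)/\sqrt\Lambda$, and the $s^2$ bound does not need the hypothesis on $B_D(N)$. Hence, for $\epsilon^2\le cL\Delta$ and under the conditions of Theorem 1,

$$
V_D=\tilde\Theta\Big(N+\frac{L\Delta}{\epsilon^2}\big(s^2+B_D(N)\big)\Big)
\qquad\text{whenever } s^2+B_D(N)\ge 2C(S+\sqrt N).
$$

In the remaining regime, Theorem 1 gives the noise-free rate. For that regime we add nothing to the lower bounds cited in Section 1.2.

**Intuition.** Take $L=\epsilon=1$, and suppose that an algorithm spends $b$ visits per unit of descent. The hard objective requires it to learn a new direction after every $\ell$ units. Clients differ by random quadratics, so a stored gradient becomes less accurate than a fresh report after $s$ units.

There are two useful sources of information about the direction. A fraction $bs/N$ of the visits reach a recently seen client, and each has squared signal-to-noise ratio $1/s^2$. A local displacement of length $D$ has squared signal-to-noise ratio $D^2/(\ell s)^2$. Learning the direction in $b\ell$ visits therefore requires

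$$
\frac{b^2\ell}{Ns}+\frac{bD^2}{\ell s^2}\gtrsim1 .
$$

Choosing the worst $\ell\ge1$ gives (2).

### 4.2 Consequences

Fix $N,S,K$. Call $A$ *attainable with budget $D$ and constant $C_*$* if

$$
R_D\le C_*\Big[\frac NS+\frac{L\Delta}{\epsilon^2}\Big(1+\frac{s^2+A}S\Big)\Big]
$$

for all $L,\Delta,\sigma,\epsilon$ with $\epsilon^2\le L\Delta$.

**Corollary 3.** *Let $D\ge1$.*

*(a) If $K\ge2$, then $A=(N/D^2)^{2/3}+\sqrt N\log^{3/2}(2N)$ is attainable with a universal constant.*

*(b) For every $C_*$ there are $c_*>0$ and $N_*$ such that, if $N\ge N_*$ and $D\le N^{1/8}/\log N$, every attainable $A$ satisfies*

$$
S+A\ge c_*\Big(\frac{N}{D^2\log(2D)}\Big)^{2/3}.
$$

**Optimality of SCAFFOLD-M.** The analysis of Cheng et al. (2024) bounds $L^2U$ by a constant multiple of the final rate, so it operates at $D=O(1)$. By Corollary 3, the factor $1+N^{2/3}/S$ is the best noise-independent factor at that drift. No other momentum rule, control variable or server optimizer can improve its order.

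**Corollary 4.** *Let $N$ be large, $K\ge2$, $S\le\sqrt N$, $s=N^{1/4}$ and $L\Delta/\epsilon^2\ge\sqrt N$. In units of $L\Delta/(S\epsilon^2)$ rounds,*

$$
R_0=\tilde\Theta(N^{5/8}),\qquad R_1=\tilde\Theta(N^{7/12}),\qquad R_{N^{1/8}}=\tilde O(N^{1/2}).
$$

**Which drift helps.** The displacement used by SCAFFOLD-D is one local step, chosen by the server, back to an earlier model. The results show that optimal methods must move their local models. They do not claim that the uncontrolled drift of FedAvg is useful.

## 5 Conclusion

With sampled clients and noisy gradients, drift can be exchanged for communication according to (2). Negligible drift forces the participation factor $N^{2/3}/S$. Drift of order $N^{1/8}\epsilon/L$ is, up to logarithms, necessary and sufficient to reach $\sqrt N/S$ at all noise levels when $S\le\sqrt N$. These are worst-case results in high dimension, with a fresh sample for every query. The logarithmic gaps and the empirical behavior of SCAFFOLD-D remain open.

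## A Preliminaries of proofs

For a subspace $Y$, let $\Pi_Y$ be the orthogonal projection onto $Y$, and let $\Pi_Y^\perp=I-\Pi_Y$.

**Lemma 5.** *(a) Suppose that each visit to client $i$ returns an independent copy of a vector $Y_i$ with mean $\mu_i$. The mean over a sample of size $n$ has expectation $\bar\mu=\frac1N\sum_i\mu_i$ and variance at most $\frac1{nN}\sum_i\mathbb E\|Y_i\|^2$.*

*(b) A subset of density $p\le1/2$ can be visited in $\lceil n/S\rceil$ rounds, where $n$ is Poisson with mean at most $2pN$.*

*Proof.* (a) Each sampled index is uniform. Terms from different rounds are independent. Two terms from one round have covariance of trace $-\frac1{N(N-1)}\sum_i\|\mu_i-\bar\mu\|^2\le0$.

(b) One round simulates $S$ independent uniform draws. To do so, draw $S$ independent uniform labels in $\{1,\dots,N\}$ and map their distinct values into the cohort by a uniformly random injection. Make a Poisson number of draws with mean $-N\log(1-p)\le2pN$. Clients are then hit independently with probability $p$. Keep the first report of each. ∎

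Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. Put $\Psi=\sin^2\vartheta$. For $y\in\mathbb R^n$, define weights summing to one:

$$
P_j(y)=(1-\Psi(y_j))\prod_{i<j}\Psi(y_i)\quad(j\le n),\qquad P_{n+1}(y)=\prod_{i\le n}\Psi(y_i).
$$

**Lemma 6.** *For every $n$ and every unit vector $h$, we have $\sum_j|\partial_hP_j|\le C$ and $\sum_j|\partial_h^2P_j|\le C$.*

*Proof.* Let $\psi=\bigotimes_i(\cos\vartheta(y_i),\sin\vartheta(y_i))$, a unit vector. The $P_j$ are sums of squared entries of $\psi$ over disjoint index sets. By Cauchy–Schwarz, the two sums are at most $2\|\partial_h\psi\|$ and $2\|\partial_h\psi\|^2+2\|\partial_h^2\psi\|$.

Let $\psi^{i}$ and $\psi^{ii'}$ be obtained by rotating the indicated factors through a right angle. Together with $\psi$, these vectors are orthonormal. Writing $\vartheta_i=\vartheta(y_i)$,

$$
\partial_h\psi=\sum_ih_i\vartheta_i'\psi^i,\qquad
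\partial_h^2\psi=\sum_ih_i^2(\vartheta_i''\psi^i-\vartheta_i'^2\psi)+2\sum_{i<i'}h_ih_{i'}\vartheta_i'\vartheta_{i'}'\psi^{ii'}.
$$

Both have norm at most $C$. ∎

**Lemma 7.** *Let $\mathsf P,\mathsf Q$ be laws of a finite sequence of observations, with conditional likelihood ratios $\mathcal L_j$. Suppose that $\mathbb E_{\mathsf P}[\mathcal L_j\mid\text{past}]\le e^{\rho_j}$, where $\rho_j$ is determined by the past and $\sum_j\rho_j\le\rho$ almost surely. Then $\mathsf P(\mathcal E)^2\le e^\rho\,\mathsf Q(\mathcal E)$ for every event $\mathcal E$.*

*For the conditional laws $\mathcal N(\mu+h,\tau^2I)$ under $\mathsf P$ and $\mathcal N(\mu,\tau^2I+\Pi_Y)$ under $\mathsf Q$, one can take*

$$
\rho_j=\frac{\|\Pi_Y^\perp h\|^2}{\tau^2}+\frac{\|\Pi_Yh\|^2}2+\frac{\dim Y}2\log(1+\tau^{-2}).\tag{5}
$$

*Proof.* The partial products of $\mathcal L_je^{-\rho_j}$ form a $\mathsf P$-supermartingale. Hence $\mathcal L=\prod_j\mathcal L_j$ satisfies $\mathbb E_{\mathsf Q}\mathcal L^2=\mathbb E_{\mathsf P}\mathcal L\le e^\rho$. Apply Cauchy–Schwarz to $\mathbb E_{\mathsf Q}[\mathcal L\mathbf 1_{\mathcal E}]$.

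For (5), the factor on $Y^\perp$ has expectation $\exp(\|\Pi_Y^\perp h\|^2/\tau^2)$. In each coordinate of $Y$, the inequality $\xi^2/(1+\tau^2)\le(\xi-h_i)^2/\tau^2+h_i^2$ bounds the density ratio by $(1+\tau^{-2})^{1/2}e^{h_i^2/2}$. ∎

## B SCAFFOLD with a drift budget

Rescale so that $L=\epsilon=1$. Then $\|x^t-x^{t'}\|\le|t-t'|$. One-point reports have variance at most $s^2$, and two-point reports have variance at most $5s^2$. We first analyze the algorithm with no limit on rounds. Put $e^t=g^t-\nabla f(x^t)$.

**Lemma 8.** *For every $t$, we have $\mathbb E\|e^t\|^2\le C/\kappa$.*

*Proof.* A table entry $(i,k)$ consists of the indicator of $i\in\mathcal T_k$ and the samples behind $y'_{i,k}$. Let $\mathcal G_t$ be generated by everything read while computing $g^0,\dots,g^{t-1}$, together with the initialization. Unread table entries are excluded.

The point $x^t$ is $\mathcal G_t$-measurable. The entries are independent, and the subsets $\mathcal A_{t'}$ alone determine which ones are read. Unread entries are therefore independent of $\mathcal G_t$.

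Define the *innovation* of step $t$ as $e^t$ for Refresh, and as $e^t-e^{t^-}$ otherwise. We show that it has mean zero given $\mathcal G_t$ and bound its second moment.

*Refresh.* The mean is zero by Lemma 5. Let $n=\lceil bM\rceil$, and let $a_i$ be the number of refresh periods since $c_i$ was written. Then $\mathbb P(a_i>k)\le e^{-kn/N}$, so $\mathbb Ea_i^2\lesssim1+N^2/n^2$. The time of that write depends only on client sampling, so

$$
\mathbb E\|c_i-\nabla f_i(x^t)\|^2\le2s^2+2M^2\,\mathbb Ea_i^2 .
$$

By Lemma 5, the innovation has second moment at most

$$
C\,\frac{s^2+M^2+N^2/b^2}{bM}\lesssim\frac{\bar s^2}b+\frac N{b^2}\lesssim\frac1\kappa .
$$

The first comparison uses $M=1$ and $N/b<\bar s$ if $b\bar s>N$, and $M\asymp N/b$ otherwise. If $b\bar s>N$, every step is a Refresh step and the proof is complete. So assume that (3) applies.

*Drift.* The mean is zero by Lemma 5. Since $\nu\le\bar s$, the second moment is at most $6\bar s^2/n_\nu$. Summing over the powers of two $\nu<\ell$ gives at most

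$$
\frac6\kappa\sum_\nu\big(\nu^{-1/2}+(\nu/\ell)^{1/2}\big)\lesssim\frac1\kappa .
$$

*Match.* The indices $k_i$ are $\mathcal G_t$-measurable, and the entries $(i,k_i)$ are unread. Given $\mathcal G_t$, the contributions of the $N$ clients to (4) are thus independent, with means $\frac1N(\nabla f_i(x^t)-\nabla f_i(x^{t^-}))$. So the innovation has mean zero.

A family has at most $\lambda/\ell_\lambda$ steps. Hence $\mathbb E2^{k_i}\le2(1+p_\lambda)^{\lambda/\ell_\lambda}\le2e$, and the second moment is at most

$$
\frac1{N^2}\sum_i\mathbb E\,\frac{\lambda^2+2s^2}{p_\lambda\,p_{\lambda,k_i}}\le\frac{6eN\lambda}{b_\lambda^2\ell_\lambda}.
$$

There are at most $J$ scales. Summing over them gives at most

$$
C\Big(\frac{N\bar s}{b^2\ell}+\frac{NJ^3}{b^2}\Big).
$$

This is $O(\kappa^{-2})$ provided that $b_0^2\ell\gtrsim N\bar s$. If $\ell=\bar s$, that follows from $b_0^2\ge N$. Otherwise $\bar s\le2s$ and $\ell\ge\frac12\max\{1,b_0D^2/\bar s^2\}$, so it follows from $b_0\ge B_D(N)$.

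Finally, $e^t$ is the sum of the innovations along the parent path from $t$ to a Refresh step. The path uses each Drift length $\nu$ and each scale $\lambda$ at most once. Innovations are martingale differences, so their second moments add. ∎

**Proof of Theorem 1.** Fix $\kappa$ so that $\mathbb E\|e^t\|^2\le0.01$.

*Accuracy.* Smoothness gives

$$
f(x^{t+1})\le f(x^t)-\tfrac1{10}\|g^t\|+\tfrac1{10}\|e^t\|+\tfrac1{200}.
$$

Since $T\ge200\Delta$, summation yields $\frac1T\sum_t\|g^t\|\le0.1+\frac1T\sum_t\|e^t\|$.

The output rule ensures that $\|g^{\hat t}\|\le\frac2T\sum_t\|g^t\|$ and $\mathbb E\|e^{\hat t}\|^2\le0.02$. By Minkowski's inequality,

$$
\mathbb E\|\nabla f(x^{\hat t})\|^2\le(0.2+0.2+\sqrt{0.02})^2<1/2.
$$

*Rounds.* Refresh steps use $O(bT+N)$ visits. Drift steps use at most $\sum_\nu Tn_\nu/\nu\lesssim bT$ visits.

By Lemma 5, the total number of draws for subsets and tables is Poisson, with mean at most

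$$
\sum_\lambda\big(2b_\lambda T+2b_\lambda(T+\lambda)\big)\le8bT+4N .
$$

By Chebyshev's inequality, it exceeds $16bT+8N$ with probability at most $1/T$.

There are at most $2T$ samples and subsets, each losing at most one round to rounding. So $R=\lceil C((S+b)T+N)/S\rceil$ rounds suffice except with probability $1/T$. The fallback output adds at most $\|\nabla f(x^0)\|^2/T\le2\Delta/T\le0.01$ to the error. Any remaining rounds are idle.

*Drift.* If $\ell=1$, then $U=0$. Otherwise $\bar s^2\ell\le b_0D^2$, and

$$
RS\,U\le\sum_{\nu<\ell}\frac T\nu\,n_\nu\,\nu^2\lesssim\kappa T\bar s^2\ell\le bTD^2 .
$$

A large enough constant in $R$ gives $U\le D^2$. ∎

## C Limits of methods with small drift

The parameters $b,\ell,T$ are chosen anew in this appendix, and $k$ now indexes stages of the construction.

### C.1 The hard objective

Fix integers $m,T\ge1$. Points are $q=(x,z)\in\mathbb R^d\times\mathbb R^{d'}$, and the starting point is $0$.

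For each *stage* $k\le T$, let $u_{k,1},\dots,u_{k,m}\in\mathbb R^d$ be orthonormal. Let $v_1,\dots,v_T\in\mathbb R^{d'}$ also be orthonormal. We call these vectors *keys*. Write $t_k=\langle v_k,z\rangle$. Within stage $k$, write $y_j=\langle u_{k,j},x\rangle$ for $j\le m$, and $y_{m+1}=t_k$.

Define

$$
\Phi(t)=2\int_0^t(1-\Psi(|\xi|))\,d\xi,\qquad
w_m(t)=\int_0^t\Psi(2|\xi|)\Big(1-\Psi\Big(\frac{|\xi|}{2m}\Big)\Big)d\xi .
$$

Both are nondecreasing, with first and second derivatives bounded by $C$. We have $|\Phi|\le4$, and $\Phi'=2$ on $[-1,1]$. Also $|w_m|\le4m$, $w_m=0$ on $[-\frac12,\frac12]$, and $w_m'(t)=1$ for $1\le|t|\le2m$.

For constants $A_0,A_1,A_2\ge1$, put $\varrho=A_2m^2T$ and $\chi(q)=1-\Psi(\|q\|/\varrho)$. Define

$$
\begin{aligned}
r_k&=\|x\|^2-\sum_{j\le m}y_j^2\,\Psi(4|y_j|),\\
G_k&=\big(1-\Psi(r_k/A_0^2)\big)\sum_{j\le m+1}P_j(y_1,\dots,y_m)\,\Phi(y_j),\\
H_k&=A_0\sum_{j\le m}w_1(y_j)+G_k,\qquad H=\sum_{k\le T}P_k(t/m)\,H_k,\\
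\bar f&=\frac{\|x\|^2}2+\frac{\|z\|^2}{2m}-\chi\cdot\Big(H+A_1\sum_{k\le T}w_m(t_k)\Big).
\end{aligned}
$$

**Lemma 9.** *For suitable universal $A_0,A_1,A_2$, the function $\bar f$ is $C$-smooth and $\bar f(0)-\inf\bar f\le CmT$. Moreover, $\|\nabla\bar f(q)\|\ge1$ whenever $\|q\|\ge\varrho$ or $t_T<2m$.*

*Proof.* The function $r_k$ is nonnegative with bounded Hessian, so $\|\nabla r_k\|^2\le Cr_k$. The first factor of $G_k$ therefore has bounded first and second derivatives, uniformly in $A_0\ge1$. By Lemma 6, $G_k$ and its first two derivatives are bounded by a constant $C_0$ independent of $A_0$. Set $A_0=C_0+3$. Then

$$
|H_k|\le Cm,\quad\|\nabla H_k\|\le C\sqrt m,\quad\|\nabla_zH_k\|\le C_0,\quad\|\nabla^2H_k\|\le C.
$$

Each derivative of $P_k(t/m)$ brings a factor $1/m$. So Lemma 6 gives $\|\nabla^2H\|\le C$ and $\|\nabla_zH\|\le C_1$ for a universal $C_1$. Set $A_1=C_1+3$.

The function multiplying $\chi$ has value and gradient at most $CmT$, and Hessian at most $C$. This proves the smoothness and gap bounds. If $\|q\|\ge\varrho$, the quadratic part has gradient of norm at least $A_2mT$, so $\|\nabla\bar f\|\ge1$ for large $A_2$.

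Now let $\|q\|<\varrho$, so that $\chi=1$ near $q$. Let $k$ be the first index with $t_k<2m$.

If $1\le|t_k|\le2m$, then $\partial_{v_k}\bar f\le2-A_1+C_1=-1$.

Otherwise $P_k(t/m)=1$. Every weight is then at an extreme value and has zero gradient, so $\nabla H=\nabla H_k$. If $t_k<-2m$, then $\partial_{v_k}\bar f\le t_k/m<-1$. It remains to treat $|t_k|<1$.

Suppose first that $r_k\ge A_0^2$. The vector $x-A_0\sum_jw_1'(y_j)u_{k,j}$ differs from $x$ only along keys with $|y_j|>1/2$. Its squared norm is thus at least $r_k$. Hence $\|\nabla_x\bar f\|\ge A_0-C_0\ge1$.

Suppose next that $r_k<A_0^2$, so that the first factor of $G_k$ equals one near $q$. Let $j\le m$ be the first index with $y_j<2$.

- If $1\le y_j<2$, then $\partial_{u_{k,j}}\bar f\le2-A_0+C_0=-1$.
- If $y_j<1$, then $P_j=1$, and $\partial_{u_{k,j}}\bar f\le y_j-\Phi'(y_j)\le-1$.
- If there is no such $j$, then $P_{m+1}=1$, and $\partial_{v_k}\bar f\le t_k/m-2\le-1$. ∎

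Order the keys as $u_{1,1},\dots,u_{1,m},v_1,u_{2,1},\dots,v_T$. In *phase* $(k,j)$, the *current key* is $u=u_{k,j}$. The *surrogate* of this phase is $\bar f$ with all later keys replaced by zero. Let $\Pi$ project onto the orthogonal complement of $u_{k,1},\dots,u_{k,j-1}$.

Call $q$ *safe* in this phase if $\|q\|>2\varrho$, or if both of the following hold:

1. Every later key has inner product less than $1/4$ in absolute value with its block of $q$.
2. $\langle u,x\rangle\le\|\Pi x\|/(2A_0)$.

**Lemma 10.** *(a) At a safe point, $\bar f$ and the surrogate have the same gradient, and its norm is at least one.*

*(b) The surrogate equals $f^\circ-E_u$, where $f^\circ$ does not depend on $u$ and $\|\nabla E_u\|,\|\nabla^2E_u\|\le C$. If $\nabla E_u(q)\ne0$, then $\|q\|\le2\varrho$ and $t_{k'}\ge m$ for all $k'<k$.*

*Proof.* (a) The norm bound follows from Lemma 9, since $v_T$ is always a later key. Equality is clear when $\|q\|>2\varrho$.

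Under condition 1, the two functions differ near $q$ only by a multiple of

$$
\big(1-\Psi(r_k/A_0^2)\big)\,\Psi(y_j)\,\Phi(y_{j+1}).
$$

This vanishes near $q$ if $y_j<1$. If $y_j\ge1$, conditions 1 and 2 give

$$
r_k\ge\|\Pi x\|^2-y_j^2\ge4A_0^2-1>2A_0^2,
$$

so it vanishes near $q$ again.

(b) Take $E_u=\chi\,P_k(t/m)\,(A_0w_1(y_j)+G_k)$, with later keys set to zero. Each factor is bounded with bounded first and second derivatives, by the proof of Lemma 9. The support claim follows from the factors $\chi$ and $P_k$. ∎

### C.2 The clients

We use the following theorem of Arjevani et al. (2023). If $\epsilon^2\le cL\Delta$, any randomized algorithm that guarantees $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, for every $L$-smooth $f$ with gap at most $\Delta$ and every unbiased oracle of variance at most $\sigma^2$, needs at least $cL\Delta\sigma^2/\epsilon^4$ queries.

Applied to identical clients, it gives $V_D\gtrsim s^2L\Delta/\epsilon^2$. We may therefore assume that

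$$
b:=B_D(N')>s^2,\qquad N':=N/\Lambda.
$$

The ratio $B_D(N)/\sqrt N$ is nonincreasing in $N$ and at most $\sqrt s$. The hypothesis of Theorem 2 thus gives $b^2\ge N'$ and lets us take $s$ larger than any fixed constant. Set

$$
\ell=\max\{1,bD^2/s^2\},\qquad m=\lceil s/\ell\rceil,\qquad n=b\ell,\qquad\Gamma=4nm.
$$

By (2), $b^2\le N's$ and $b^3D^2\le N's^3$. Together with $b^2\ge N'$ and $b>s^2$, these yield

$$
1\le\ell\le s,\qquad s\le\ell m\le2s,\qquad b^2\ell\le N's,\qquad s^3\le bs\le N.\tag{6}
$$

Draw the orthonormal frames uniformly and independently. Partition the clients into groups of size two or three. Choose coefficients $\varsigma_i$ with $1\le|\varsigma_i|\le2$ that sum to zero in each group. For each group $\gamma$, independently draw a $d\times d'$ matrix $\Xi_\gamma$ with independent $\mathcal N(0,1/d)$ entries. For $i\in\gamma$, set

$$
\bar f_i(q)=\bar f(q)+\varsigma_i\,\ell\,\langle x,\Xi_\gamma z\rangle .
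$$

The average of the $\bar f_i$ is $\bar f$. A query returns $\nabla\bar f_i(q)+\mathcal N(0,\tau^2I)$, where $\tau^2=Ks^2/(4(d+d'))$.

Call the instance *admissible* if every $\|\Xi_\gamma\|\le2$. For fixed $d'$, this has probability tending to one as $d\to\infty$, because $\Xi_\gamma^\top\Xi_\gamma\to I$. On an admissible instance, each $\bar f_i$ is $C_2\ell$-smooth for a universal $C_2\ge1$.

The instance given to the algorithm is

$$
f_i(q)=\frac{2\epsilon}\alpha\,\bar f_i(\alpha q),\qquad\alpha=\frac L{2C_2\ell\epsilon},\qquad T=\Big\lfloor\frac{L\Delta}{C_3\,\epsilon^2\ell m}\Big\rfloor,
$$

with the noise multiplied by $2\epsilon$. For a large constant $C_3$, admissible instances satisfy Assumptions 1 and 2. We continue in the units of $\bar f$. In these units, a successful algorithm has $U\le D^2/\ell^2$ and $\mathbb E\|\nabla\bar f(\hat q)\|^2\le1/4$.

Suppose, for a contradiction, that a successful algorithm has

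$$
V:=N+SR\le c_1\,b\,L\Delta/\epsilon^2\tag{7}
$$

for a small constant $c_1$. Since $V\ge N\ge bs$, (6) gives $T\ge4$. Hence $\ell mT\asymp L\Delta/\epsilon^2$.

### C.3 Dividing a run into phases

Number the visits $a=1,\dots,SR$, in a uniformly random order within each round. Call this sequence of clients the *schedule*. Regard the initialization as visit $0$ of every group.

Let $\mathrm{gap}_a$ be the smallest $|a-a'|$ over the other visits $a'$ to the same group, past or future. Put $\beta_a=\min\{1,\Gamma/\mathrm{gap}_a\}$, and let $q_a$ be the first query of visit $a$.

Fix a small universal $\theta>0$, to be chosen in Lemma 12. The first query of visit $a$ has *charge* $\beta_a+\theta s^2/n$. Each later query $q$ of that visit has charge $\|q-q_a\|^2/K$. The output counts as a final, unanswered query of charge zero.

The initialization forms the first phase, and the first query of visit $1$ opens the second. After that, a query opens the next phase if the total charge since the last opening query, excluding that one and including the new one, exceeds $\theta s^2$. The first $mT$ phases are labeled $(k,j)$ in lexicographic order.

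Two properties follow. The non-opening queries of a phase have total charge at most $\theta s^2$. Also, the visit index advances by at most $n+1\le2n$ from one opening to the next.

**Lemma 11.** *If $c_1$ is small enough, then on every admissible instance the run has more than $mT$ phases with probability at most $1/4$.*

*Proof.* Two distinct visits belong to the same group with probability at most $3/N$. So another visit $a'\ge1$ to the group of $a$ lies within distance $g$ with probability at most $6g/N$. Accounting separately for visit $0$,

$$
\mathbb E\beta_a\le\min\Big\{1,\frac\Gamma a\Big\}+\int_0^1\min\Big\{1,\frac{6\Gamma}{N\xi}\Big\}d\xi .
$$

The first terms sum to at most $\Gamma(1+\log_+(V/\Gamma))$. This expression divided by $V$ is nonincreasing in $V$, and $V\ge N$. Since $s^3\le\Gamma\le8bs$, (6) gives

$$
\sum_a\mathbb E\beta_a\lesssim\frac{V\Gamma}N\Big(1+\log_+\frac N\Gamma\Big)\lesssim\frac{Vbs}{N'}\le\frac{Vs^2}{b\ell}.
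$$

The drift charges have expected total at most $VD^2/\ell^2\le Vs^2/(b\ell)$. The remaining charges total at most $\theta Vs^2/(b\ell)$.

More than $mT$ phases require a total charge above $(mT-2)\theta s^2$. By Markov's inequality and (7), this has probability at most $CV/(\theta b\ell mT)\le Cc_1/\theta$. ∎

### C.4 The keys stay hidden

In the *idealized run*, each query is answered with $\bar f$ replaced by the surrogate of its phase. This run stops if it needs more than $mT$ phases.

**Lemma 12.** *If $d'$ is large enough and $d$ is then large enough, all queries of the idealized run are safe with probability at least $7/8$.*

*Proof.* There are at most $KV+1$ queries, and neither this number nor $\varrho$ depends on the dimensions. The initialization queries are at $0$ and are safe.

*Step 1: later keys.* In the idealized run, each key can be drawn when a surrogate first uses it. Given the history, a later key is uniform on the unit sphere of a subspace of dimension at least $d-m$ or $d'-T$.

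By Chebyshev's inequality and a union bound, condition 1 holds for all queries of norm at most $2\varrho$, with probability tending to one as the dimensions grow.

Similarly, let $Z^k$ be the span of the $z$-parts of all queries in stages $1,\dots,k$. Then $\mathbb E\|\Pi_{Z^k}v_k\|^2\le(KV+1)/(d'-T)$. So with probability tending to one,

$$
\|\Pi_{Z^k}v_k\|\le1/(4\varrho)\quad\text{for every key } v_k \text{ drawn}.\tag{8}
$$

Fix $d'$ so that these two events fail with total probability at most $1/16$ for all large $d$. It remains to check condition 2.

*Step 2: conditioning.* Fix a phase $(k,j)$ after the first. Condition on the schedule, the seed and the keys preceding $u$. For every query of an earlier phase, condition also on its noise and on the exact products $\Xi_\gamma z$ and $\Xi_\gamma^\top x$, where $\gamma$ is the queried group. Assume that the phase is reached and that (8) has held so far.

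Let $X_\gamma$ and $Z_\gamma$ be the spans of the $x$-parts and $z$-parts of those earlier queries to group $\gamma$. Each product is a linear observation of a Gaussian matrix, with coefficients determined by earlier observations. By induction on the queries, the matrices remain independent, and $\Xi_\gamma$ is distributed as a known matrix plus

$$
\Pi_{X_\gamma}^\perp\,\tilde\Xi\,\Pi_{Z_\gamma}^\perp,\tag{9}
$$

where $\tilde\Xi$ is a fresh copy. Independently, $u$ is uniform on the unit sphere of the range of $\Pi$.

*Step 3: absorbing the signal into a client.* Call visit $a$ *masked* if $\beta_a<1$ and $q_a$ is a non-opening query of this phase. Since $\mathrm{gap}_a>\Gamma\ge2n$, its group $\gamma$ has no other visit in the phase.

Suppose that this group was last queried in stage $k-\delta$. Then $\mathrm{gap}_a\le2nm(\delta+1)$. Hence $\delta\ge1$ and $\delta\ge(\delta+1)/2\ge1/\beta_a$.

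Write $q_a=(x_a,z_a)$, and put $\mu=\Pi_{X_\gamma}^\perp\nabla_xE_u(q_a)$. Suppose that $\mu\ne0$, and let $v=v_{k-\delta}+\dots+v_{k-1}$. Lemma 10(b) gives $\langle v,z_a\rangle\ge m\delta$ and $\|q_a\|\le2\varrho$. By (8), $|\langle v,\Pi_{Z_\gamma}z_a\rangle|\le\delta/2$. Since $\|v\|=\sqrt\delta$,

$$
\|\Pi_{Z_\gamma}^\perp z_a\|\ge m\sqrt\delta/2.
$$

With $i$ the visited client, define

$$
\zeta=\frac{\Pi_{Z_\gamma}^\perp z_a}{\|\Pi_{Z_\gamma}^\perp z_a\|^2},\qquad\Sigma_\gamma=-\frac{\mu\zeta^\top}{\varsigma_i\ell}.
$$

Then $\langle\zeta,z_a\rangle=1$, $\|\zeta\|\le2$, and

$$
\|\Sigma_\gamma\|_F^2\le\frac C{\ell^2m^2\delta}\le\frac{C\beta_a}{s^2}.\tag{10}
$$

If $\mu=0$, or if the group has no masked visit, take $\mu$, $\zeta$ and $\Sigma_\gamma$ to be zero.

In all cases put $\Xi_\gamma'=\Xi_\gamma+\Sigma_\gamma$. The answer to a query $q=(x,z)$ of a client $i\in\gamma$ is

$$
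\nabla f^\circ(q)+\varsigma_i\ell\,(\Xi_\gamma'z,\ \Xi_\gamma'^\top x)+h(q)+\mathcal N(0,\tau^2I),\tag{11}
$$

where

$$
h(q)=-\nabla E_u(q)+\big(\mu\langle\zeta,z\rangle,\ \zeta\langle\mu,x\rangle\big).
$$

Let $Y_\gamma=X_\gamma\times\mathbb R^{d'}$. In a masked visit, $\Pi_{Y_\gamma}^\perp h$ vanishes at $q_a$ and is $C$-Lipschitz. Therefore

$$
\|\Pi_{Y_\gamma}^\perp h(q)\|\le C\|q-q_a\|.\tag{12}
$$

In any other visit, $\|h(q)\|\le C$.

For all queries of the phase, $\|h(q)\|$ and $\dim Y_\gamma$ are bounded independently of $d$. Indeed, when $\mu\ne0$ we have $\|q_a\|\le2\varrho$ and $\|q-q_a\|^2\le K\theta s^2$.

*Step 4: change of measure.* Let $\mathsf P$ be the conditional law of the following sequence. It starts with $u$, and then lists the answers of the phase in order. The matrix $\Xi_\gamma'$ is inserted just before the first answer from group $\gamma$.

Define $\mathsf Q$ using the same law of $u$, the same algorithm and the same rule for ending the phase, with two changes:

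- Each $\Xi_\gamma'$ is drawn from the conditional law of $\Xi_\gamma$, with no shift.
- In (11), the term $h(q)$ is deleted, and the noise covariance is $\tau^2I+\Pi_{Y_\gamma}$.

Under $\mathsf Q$, the queries are independent of $u$. The standard spherical cap bound gives

$$
\mathsf Q(\text{condition 2 fails in this phase})\le(KV+1)\exp\Big(-\frac{d-m}{8A_0^2}\Big).\tag{13}
$$

We now apply Lemma 7. The shift $\Sigma_\gamma$ is determined before $\Xi_\gamma'$ is listed, and it lies in the subspace supporting (9). By (10), a masked visit therefore contributes the exponent $d\|\Sigma_\gamma\|_F^2\le Cd\beta_a/s^2$ through its matrix.

For $d\ge d'$ we have $\tau^{-2}\le8d/(Ks^2)$. By (12), the first term of (5) for an answer in a masked visit is at most $Cd/s^2$ times the charge of the query.

Every other visit contributes at most $Cd/s^2$ to these first terms. Such a visit either contains the opening query or carries the charge $\beta_a=1$ within the phase.

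The last two terms of (5) total $O(\log d)$, with a constant independent of $d$. Since the charges total at most $\theta s^2$, Lemma 7 applies with

$$
\rho=Cd\,(\theta+s^{-2})+O(\log d).
$$

Choose $\theta$ small, and the constant in Theorem 2 large, so that $C(\theta+s^{-2})\le1/(16A_0^2)$. By (13), the $\mathsf P$-probability that condition 2 fails then tends to zero as $d\to\infty$, uniformly over the conditioning. A union bound over the $mT$ phases completes the proof. ∎

### C.5 Proofs of the main results

**Proof of Theorem 2.** Couple the real and idealized runs using the same instance, schedule, seed and noise. Take the dimensions as in Lemma 12, with $d$ also so large that the instance is admissible with probability at least $7/8$.

By Lemmas 11 and 12, the following hold together with probability at least $1/2$: the instance is admissible, the real run has at most $mT$ phases, and all idealized queries are safe. On this event, Lemma 10(a) shows by induction that the runs coincide, and that $\|\nabla\bar f(\hat q)\|\ge1$.

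Some admissible instance therefore has $\mathbb E\|\nabla\bar f(\hat q)\|^2\ge1/2$. This contradicts success, so (7) is false. Combining this with the bound of Arjevani et al. proves the theorem. ∎

**Proof of Corollary 3.** Part (a) follows from Theorem 1 and $B_D(N)\le s^2+(N/D^2)^{2/3}$.

For part (b), let $\eta\in(0,1)$ be small, and choose $\sigma$ so that

$$
s=\eta\Big(\frac N{D^2\log(2D)}\Big)^{1/3}.
$$

Then $\Lambda\le C\log(2D)\log(e/\eta)$. Hence

$$
\omega:=\Big(\frac N{\Lambda D^2s^3}\Big)^{1/3}\ge\frac c{\eta\log^{1/3}(e/\eta)},
$$

which is arbitrarily large for small $\eta$. When $\omega\ge1$,

$$
B_D(N/\Lambda)=s^2\min\{D\omega^{3/2},\omega\}=\omega s^2.
$$

The restriction on $D$ gives $s^2\ge\eta^2\sqrt N(\log N)^{2/3}$, so Theorem 2 applies for large $N$. Letting $\Delta\to\infty$ yields

$$
c\,\omega s^2\le C_*(S+s^2+A).
$$

Choose $\eta$, depending only on $C_*$, so that $\omega\ge\max\{1,2C_*/c\}$. Then $S+A\ge s^2$. ∎

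**Proof of Corollary 4.** For $s=N^{1/4}$, the values of $B_D(N)$ at $D=0,\,1,\,N^{1/8}$ are $N^{5/8},\,N^{7/12},\,N^{1/2}$. Apply Theorem 1 to all three and Theorem 2 to the first two. The additive term $N$ is at most $\sqrt N\,L\Delta/\epsilon^2$, so it does not affect these orders. ∎
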